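\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand\NC{\mathrm{NC}}
\newcommand\AC{\mathrm{AC}}
\newcommand\TC{\mathrm{TC}}
\newcommand\LPVC{\textnormal{\textsc{lpvc}}}

\title{Computing Bipartite Matchings from Fractional Vertex Covers:\\
  One Query Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The classical $2k$-vertex kernel for the vertex cover problem is read
  off an optimal solution of a linear program. A theorem of Bannach and
  Tantau states that finding such a solution and finding a maximum
  matching in a bipartite graph are NC-equivalent tasks. We give a short
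  combinatorial proof that makes one oracle call in each direction. The
  difficult direction, in which the original argument has a gap, is to
  obtain a matching from a cover. We show that any optimal solution for
  a suitable auxiliary graph assigns multiplicities to the edges of the
  input graph, and that repeatedly halving the resulting multigraph
  leaves a maximum matching. The proof needs neither isolating weights
  nor linear algebra.
\end{abstract}

\section{Introduction}

A \emph{kernelization} replaces an instance of a parameterized problem by
an equivalent one whose size is bounded in terms of the parameter.
Bannach and Tantau~\cite{BT} asked how small kernels can be when they have
to be computed \emph{in parallel}. Their leading example is the vertex
cover problem, for which they list an exponential kernel in $\AC^0$, a
quadratic one in $\TC^0$, and a linear one in randomized $\NC$. The first
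two come from counting neighbors. The third comes from the linear program
\LPVC{}, which asks, for a graph $G=(V,E)$, for a function
$\beta\colon V\to\mathbb R_{\ge0}$ that minimizes
\[
  |\beta|=\sum_{v\in V}\beta(v)
  \qquad\text{subject to}\qquad
  \beta(u)+\beta(v)\ge1\quad\text{for all }uv\in E.
\]
Both the linear kernel and its link to the derandomization of matching
rest on the following result, which we therefore take as the main theorem
of their paper.

\begin{theorem}[{\cite[Theorem 3.3]{BT}}]\label{thm:main}
  The following two search problems are $\NC$-reducible to each other:
  finding an optimal solution of \LPVC{} for a given graph, and finding a
  maximum matching of a given bipartite graph.
\end{theorem}

Passing from matchings to covers is classical. For the converse, the
argument in~\cite{BT} solves \LPVC{} on the input graph, makes the
solution integral, and then solves the equations given by complementary
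slackness. These equations do not suffice. On the path with edges
$a_1b_1$, $a_2b_1$, $a_2b_2$ and optimal cover $\{a_1,a_2\}$, they read
$z(a_1b_1)=1$ and $z(a_2b_1)+z(a_2b_2)=1$, and their solution $(1,1,0)$ is
not a matching. In fact, either shore is an optimal cover in \emph{every}
bipartite graph with a perfect matching, so the cover need not tell us
which edges to use.

\subparagraph*{Our Contributions.}
We prove Theorem~\ref{thm:main} with one oracle call in each direction.
The idea is to ask for a cover of a different graph. If the input has
matching number~$\nu$, we use the answer to find multiplicities for its
edges such that all degrees are at most~$N$, a power of two, while there
are more than $N(\nu-1)$ edges in total. Halving this multigraph
$\log_2N$ times leaves a matching with more than $\nu-1$ edges. Apart from
standard parallel routines for counting and reachability, everything that
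the proof uses is proved below. Table~\ref{tab} compares it with the other
complete routes to the theorem that we know of.

\begin{table}[ht]
  \caption{Ways to find a maximum bipartite matching in $\NC$, given an
    oracle for \LPVC{}.}
  \label{tab}
  \medskip\centering
  \begin{tabular}{p{3.5cm}p{3.4cm}p{7.6cm}}
    \toprule
    Route & Oracle calls & Ingredients\\
    \midrule
    Combining \cite{GG,AV} with \cite{KLST}
      & polynomially many, in $O(\log n)$ phases
      & faces of the matching polytope, a bound on the number of short
        cycles, families of isolating weights, girth tests, removal of
        weights\\[3pt]
    Matching in $\NC$ \cite{CGGRT}
      & none
      & subspace designs, Wronskians, parallel rank computation,
        extension from decision to search\\[3pt]
    This paper
      & one
      & K\H onig's theorem, a gadget, a double count, halving\\
    \bottomrule
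  \end{tabular}
\end{table}

\subparagraph*{Related Work.}
The closest earlier result is the reduction from finding a bipartite
perfect matching to the \emph{weighted} decision problem. It is implicit
in the work of Goldwasser and Grossman~\cite{GG}, is simplified by Anari
and Vazirani~\cite[Section~2.1]{AV}, and builds on the isolation technique
of Fenner, Gurjar, and Thierauf~\cite{FGT}. Small weights can be removed
with the unfolded graph of Kao, Lam, Sung, and Ting~\cite{KLST}, so these
results together give the difficult direction of Theorem~\ref{thm:main}.
In 2026, Chatterjee, Ghosh, Gurjar, Raj, and Thierauf~\cite{CGGRT} proved
the much stronger result that bipartite matching is in $\NC$, which also
implies that direction. Kopparty and Saraf~\cite{KS} simplified their
criterion for the decision version.

Several of our tools are borrowed. The easy direction is due to
K\H onig~\cite{Ko} and to Nemhauser and Trotter~\cite{NT}. The graph $U$
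in Lemma~\ref{lem:multi} is essentially the unfolded graph
of~\cite{KLST}, and similar layered graphs are used to express convex
objectives as cut problems~\cite{Is,AHO}. Subdividing edges twice is a
device of Poljak~\cite{Po}, and simulating weights by twins is folklore.
Our multiplicities are a discrete form of a known principle: after
quadratic regularization, the primal optimum is an explicit function of a
dual one (see, for instance,~\cite{BSR}). The halving step is the Euler
partition of Gabow~\cite{Ga}, parallelized by Lev, Pippenger, and
Valiant~\cite{LPV}. What we have not seen before is the combination of
these tools into a one-query reduction, that is,
Lemmas~\ref{lem:threshold} and~\ref{lem:multi}.

\subparagraph*{Organization of This Paper.}
Section~\ref{sec:terms} fixes the terminology, and Section~\ref{sec:proof}
contains the whole proof of Theorem~\ref{thm:main}. For completeness,
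Section~\ref{sec:kernels} recovers by standard arguments the three vertex
cover kernels of~\cite{BT} and the general criterion given there for the
existence of parallel kernels.

\section{Parallel Complexity Classes and Reductions}\label{sec:terms}

Circuit families are \textsc{dlogtime}-uniform, and logarithms have base
two. An \emph{$\NC$-reduction} between search problems is a circuit family
of polynomial size and polylogarithmic depth with oracle gates. It has to
be correct whichever valid answers the oracle gives. In particular, we do
not assume that the oracle for \LPVC{} returns a basic or half-integral
solution. We freely use that counting, sorting, reachability, and
distances in graphs are in $\NC$, see~\cite{Ja}. Hence so is finding a
proper two-coloring of a bipartite graph. We call its color classes $A$
and~$B$ the \emph{shores}.

Summing the constraints of \LPVC{} over the edges of a matching gives
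\begin{equation}\label{eq:weak}
  |\beta|\ge|M|
  \qquad\text{for every feasible $\beta$ and every matching $M$.}
\end{equation}
The same bound applies to vertex covers, as they are the feasible
solutions with values in $\{0,1\}$.

\section{Parallel Reductions Between Vertex Cover and Matching}
\label{sec:proof}

\subparagraph*{Computing a Cover from a Matching.}
We begin with the classical direction.

\begin{lemma}[K\H onig]\label{lem:koenig}
  From a maximum matching $M$ of a bipartite graph, a vertex cover of
  size $|M|$ can be computed in $\NC$.
\end{lemma}
\begin{proof}
  Direct the edges of $M$ from $B$ to $A$ and all others from $A$ to $B$.
  Let $Z$ be the set of vertices reachable from the unmatched vertices
  of~$A$, and let $C=(A\setminus Z)\cup(B\cap Z)$. An edge of $M$ has both
  ends or no end in~$Z$, and thus exactly one end in~$C$. Any other edge
  with its $A$-end in $Z$ has its $B$-end in~$Z$, so $C$ is a cover.
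  Finally, $C$ contains no unmatched vertex: those of $A$ lie in $Z$, and
  one in $B\cap Z$ would be the end of an augmenting path.
\end{proof}

\begin{lemma}[Nemhauser and Trotter]\label{lem:easy}
  For any graph $G$, an optimal solution of \LPVC{} with values in
  $\{0,\frac12,1\}$ can be computed in $\NC$ with one call to an oracle
  for maximum bipartite matching.
\end{lemma}
\begin{proof}
  Let $H$ have two vertices $v_1,v_2$ for each vertex $v$ of $G$, and the
  edges $u_1v_2$ and $u_2v_1$ for each edge $uv$. Ask for a maximum
  matching $M$ of $H$, compute a cover $C$ of size $|M|$, and put
  $\beta(v)=|C\cap\{v_1,v_2\}|/2$. This is feasible, because $C$ meets
  both of the disjoint edges that belong to~$uv$. Any feasible $\gamma$
  for~$G$, copied to $v_1$ and $v_2$, is feasible for~$H$. Thus
  \eqref{eq:weak} gives $2|\gamma|\ge|M|=2|\beta|$.
\end{proof}

\subparagraph*{Computing a Matching from a Cover.}
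On bipartite graphs, the oracle for \LPVC{} provides minimum vertex
covers.

\begin{lemma}\label{lem:round}
  If $\beta$ is an optimal solution of \LPVC{} for a bipartite graph, then
  \[
    C=\{\,a\in A\mid\beta(a)>0\,\}\cup\{\,b\in B\mid\beta(b)\ge1\,\}
  \]
  is a minimum vertex cover.
\end{lemma}
\begin{proof}
  The set $C$ covers each edge $ab$, since $\beta(a)=0$ forces
  $\beta(b)\ge1$. For a maximum matching~$M$, Lemma~\ref{lem:koenig} gives
  $|\beta|\le|M|$. So $\beta$ sums to exactly $1$ on each edge of $M$ and
  vanishes on the unmatched vertices. Hence $C$ consists of one end of
  each edge of~$M$, and it is minimum by~\eqref{eq:weak}.
\end{proof}

The next lemma contains our only oracle call.

\begin{lemma}\label{lem:threshold}
  Given a bipartite graph $U$ and a number $N$ in unary, we can compute in
  $\NC$, with one call to an oracle for \LPVC{}, a set $S\subseteq V(U)$
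  such that every vertex $p$ satisfies
  \begin{equation}\label{eq:threshold}
    p\in S\iff p\text{ has more than $N$ neighbors outside of }S.
  \end{equation}
\end{lemma}
\begin{proof}
  Replace each edge of $U$ by two paths of length three between its ends,
  each with two new inner vertices. Then replace each old vertex by $2N+1$
  \emph{twins}, that is, nonadjacent copies with the same neighbors. The
  resulting graph $H$ is bipartite, so one call and Lemma~\ref{lem:round}
  give a minimum vertex cover of~$H$.

  This cover contains all twins of a vertex or none: if one is missing,
  its neighbors are in the cover and the other twins are redundant.
  Suppose that we choose the twins of exactly the vertices in some set
  $S\subseteq V(U)$. To complete a cover, each of the $2|E(U)|$ paths
  needs one inner vertex if it has an end in~$S$, and both otherwise. The
  best cover for this choice therefore has size
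  \[
    2|E(U)|+(2N+1)\,|S|+2\,|E(U-S)|,
  \]
  and our minimum cover yields a set $S$ that minimizes this expression.
  Now let $p$ have $d$ neighbors outside of~$S$. With all other vertices
  fixed, placing $p$ inside $S$ costs $2N+1$ and placing it outside
  costs~$2d$. By minimality, $p\in S$ holds exactly if $d>N$.
\end{proof}

We apply this to a graph in which each input vertex has a column of copies
with nested neighborhoods. The heights to which $S$ fills the columns
determine the multiplicities.

\begin{lemma}\label{lem:multi}
  Let $G=(V,E)$ be a bipartite graph with $n\ge1$ vertices and matching
  number~$\nu$, and let $N$ be the least power of two with $N\ge n^2$.
  With one call to an oracle for \LPVC{}, we can compute in $\NC$ a
  multigraph $G^*$ on~$V$ that consists of copies of edges of~$G$, has
  maximum degree at most~$N$, and has more than $N(\nu-1)$ edges.
\end{lemma}
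\begin{proof}
  Put $W=nN$. Let $U$ be the bipartite graph on $V\times\{0,\dots,W\}$ in
  which $(v,i)$ and $(u,j)$ are adjacent if $uv\in E$ and $i+j<W$. Compute
  $S$ by Lemma~\ref{lem:threshold}. The neighborhood of $(v,i)$ shrinks as
  $i$ grows, and it is empty for $i=W$. By~\eqref{eq:threshold}, there are
  thus numbers $y_v\in\{0,\dots,W\}$ with $(v,i)\in S\iff i<y_v$. Let
  $G^*$ contain
  \[
    m_{uv}=\max\{0,\;W-y_u-y_v\}
  \]
  copies of each edge $uv\in E$.

  We first bound the degrees. The neighbors of $(v,i)$ outside of $S$ are
  the pairs $(u,j)$ with $uv\in E$ and $y_u\le j<W-i$. Their number is
  \[
    d_v(i)=\sum_{u\colon uv\in E}\max\{0,\;W-y_u-i\}.
  \]
  The degree of $v$ in $G^*$ is $\deg(v)=d_v(y_v)$, and this is at most
  $N$ because $(v,y_v)\notin S$. If $y_v>0$, then $(v,y_v-1)\in S$ and so
  $N<d_v(y_v-1)\le\deg(v)+n$. Every vertex $v$ therefore satisfies
  \begin{equation}\label{eq:deg}
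    y_v\deg(v)\ge(N-n)\,y_v.
  \end{equation}

  It remains to bound the number $m$ of edges of $G^*$. Since
  $m_{uv}\le N$, every edge $uv\in E$ has $y_u+y_v\ge W-N$. Summing over a
  maximum matching of $G$, we get
  \begin{equation}\label{eq:sum}
    \sum_{v\in V}y_v\ge(W-N)\,\nu.
  \end{equation}
  On the other hand, $y_u+y_v<W$ whenever $m_{uv}>0$. With \eqref{eq:deg}
  and~\eqref{eq:sum}, this gives
  \[
    Wm\;\ge\;\sum_{uv\in E}m_{uv}(y_u+y_v)
      \;=\;\sum_{v\in V}y_v\deg(v)
      \;\ge\;(N-n)(W-N)\,\nu.
  \]
  We divide by $W=nN$ and use $\nu\le n/2$ and $n^2\le N$:
  \[
    m\;\ge\;N\nu-\Bigl(n+\frac Nn-1\Bigr)\nu
     \;>\;N\nu-\frac{n^2+N}{2}
     \;\ge\;N(\nu-1).\qedhere
  \]
\end{proof}

\begin{lemma}[Euler partition]\label{lem:halve}
  Given a bipartite multigraph of maximum degree at most $2D$, where $D$
  is an integer, we can select in $\NC$ at least half of its edges such
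  that at most $D$ of them meet at any vertex.
\end{lemma}
\begin{proof}
  At each vertex, group the incident edges into pairs, leaving at most one
  over. An edge then has at most one partner at its $A$-end and at most
  one at its $B$-end. So the partnerships arrange the edges in paths and
  cycles, and the cycles are even because the two kinds of partnership
  alternate. Two-color the edges such that partners get different colors,
  and select the larger color class. A vertex of degree $d$ keeps at most
  $\lceil d/2\rceil\le D$ edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  One direction is Lemma~\ref{lem:easy}. For the other, compute $G^*$ by
  Lemma~\ref{lem:multi} and apply Lemma~\ref{lem:halve} a total of
  $\log N=O(\log n)$ times. What remains has maximum degree at most~$1$
  and more than $\nu-1$ edges, so it is a maximum matching of~$G$.
\end{proof}

\section{Parallel Kernels for Vertex Cover and Other Problems}
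\label{sec:kernels}

A \emph{parameterized problem} consists of a language $Q$ and a parameter
function $\kappa$ that is computable in $\AC^0$. A kernelization for it is
a map $K$ with $x\in Q\iff K(x)\in Q$ and $|K(x)|\le g(\kappa(x))$ for
some computable~$g$. An instance $(G,k)$ of the vertex cover problem asks
for a cover of size at most~$k$, and $k$ is the parameter. We assume
$k\ge1$, and we \emph{reject} by returning a single edge with budget~$0$.

\subparagraph*{Computing a Linear Kernel.}
For a solution $\beta$ of \LPVC{}, write $V_t=\{\,v\mid\beta(v)=t\,\}$.

\begin{fact}[\cite{NT}]\label{fact:nt}
  If $\beta$ is optimal and has values in $\{0,\frac12,1\}$, then some
  minimum vertex cover contains $V_1$ and avoids~$V_0$.
\end{fact}

\begin{corollary}
  A vertex cover kernel with at most $2k$ vertices can be computed in
  $\NC$ with one call to an oracle for maximum bipartite matching.
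\end{corollary}
\begin{proof}
  Take $\beta$ from Lemma~\ref{lem:easy} and reject if $|\beta|>k$.
  Otherwise $|V_{1/2}|\le2k$, and we return $(G[V_{1/2}],k-|V_1|)$. This
  instance is equivalent to the input by Fact~\ref{fact:nt}, as all
  neighbors of $V_0$ lie in~$V_1$.
\end{proof}

Maximum bipartite matchings can be found in randomized $\NC$~\cite{MVV}
and in quasi-$\NC$~\cite{FGT}, which gives Corollary~3.4 of~\cite{BT}.
With the algorithm of~\cite{CGGRT}, the kernel is computable in $\NC$.

\subparagraph*{Computing Kernels in Constant Depth.}
The other two kernels use the rule of Buss~\cite{BG}, as in~\cite{BT}.

\begin{fact}[see \cite{DLM}]\label{fact:count}
  For every constant $c$, uniform $\AC^0$-circuits can count the ones
  among $n$ bits up to the threshold $\log^cn$.
\end{fact}

\begin{lemma}
  The vertex cover problem has a kernel with at most $k^2+k$ vertices in
  $\TC^0$ and, for each fixed integer $\delta\ge1$, a kernel with at most
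  $2^{\sqrt[\delta]{k}}$ vertices in $\AC^0$.
\end{lemma}
\begin{proof}
  Let $X$ be the set of vertices of degree above $k$, and let $R$ be the
  set of nonisolated vertices of $G-X$. A cover of size at most $k$ must
  contain $X$, and it exists only if $|X|\le k$ and $|R|\le k^2+k$. Reject
  if one of these bounds fails. Otherwise return $(G[R],k-|X|)$, numbering
  the vertices by their rank in~$R$. This only requires counting up to
  $k^2+k+1$, so it is possible in $\TC^0$.

  For $\AC^0$, let $G$ have $n$ vertices. If
  $k\ge\lceil\log n\rceil^\delta$, the input is small enough already.
  Otherwise Fact~\ref{fact:count} lets us compute the kernel above. It
  meets the bound for all but finitely many $k$. For these we test all
  vertex sets of size at most~$k$, and then reject or return the empty
  graph.
\end{proof}

\subparagraph*{Computing Kernels of Arbitrary Size.}
A problem is in para-$\AC^i$ if, for a computable $f$ and a constant~$c$,
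its inputs of length $n$ and parameter $k$ are decided by unbounded fan-in
circuits $C_{n,k}$ with the following properties. They have size at most
$f(k)n^c$ and depth at most $f(k)+c\log^in$ (constant depth if $i=0$), and
each bit of their description is computable in time $f(k)+c\log n$. The
usual clocking argument, see~\cite{FG}, proves the general criterion
of~\cite{BT} for all $i\ge0$ at once, without normalizing $f$ or searching
for the largest admissible parameter.

\begin{theorem}[{\cite[Theorem 2.3]{BT}}]
  Let $Q$ be decidable. Then $(Q,\kappa)$ has a kernelization in uniform
  $\AC^i$ exactly if it belongs to \textnormal{para-}$\AC^i$.
\end{theorem}
\begin{proof}
  Given a kernelization with size bound $g$, compare its output in
  parallel with all words of $Q$ of length at most $g(k)$. This adds
  constant depth, and the list of these words is computable from $k$
  alone.

  For the converse, fix a yes-instance and a no-instance. (If one of them
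  does not exist, a constant map is a kernelization.) Let $t(k)$ be the
  running time of a machine that writes $k+2^{f(k)}$ in unary on
  input~$k$. Call $k$ \emph{small} if $t(k)\le\log n$. We can test this by
  running the machine for $\log n$ steps, and it implies $k\le\log n$ and
  $f(k)\le\log\log n$. The circuits $C_{n,k}$ for all small $k$, placed
  side by side, thus form a uniform $\AC^i$-family. If $\kappa(x)$ is
  small, return the fixed instance that agrees with $C_{n,\kappa(x)}(x)$.
  Otherwise return~$x$, whose length is below $2^{t(\kappa(x))}$.
\end{proof}

\section{Conclusion and Outlook}

An optimal cover of a bipartite graph need not point to any matching, but
an optimal cover of one auxiliary graph does. This gives an elementary
proof that \LPVC{} and maximum bipartite matching are $\NC$-equivalent.

Our reduction is designed to be easy to check, and it is wasteful: the
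graph handed to the oracle has $O(n^8)$ vertices. It would be interesting
to know how small a single query can be. One may also ask whether the
$O(\log n)$ halving rounds can be avoided, so that the equivalence holds
under logspace reductions.

\end{document}
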